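# A NONLINEAR SAMPLING THEOREM FOR NEVANLINNA–PICK INTERPOLATION WITH LENGTH CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nevanlinna–Pick interpolation with a bound on length in place of a bound on degree. The interpolant must be the reflection coefficient of a lossless line (a Dirac system) of length $L$, with a square-integrable scalar or matrix potential and a matched far end. We prove that this nonlinear class has exactly the same sets of uniqueness in the closed upper half-plane as its linearization, the Paley–Wiener space. Among node sets on which linear sampling is bounded, it also has the same sets of stable sampling, with constants uniform on bounded sets of potentials, and the same sets of interpolation, subject only to a strict Pick condition. In particular, every square-summable sequence of strict contractions is the sequence of Nyquist samples of exactly one line, whose reflection coefficient minimizes a convex entropy functional. No smallness is assumed. The main theorem remains true when the delay is replaced by any scalar inner function that continues boundedly to a strip below the real axis.

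## 1. Introduction

This paper concerns the following problem, which we call the *Nevanlinna–Pick problem with length constraint*. We are given a number $L>0$, a set $\Lambda$ of nodes in the closed upper half-plane $\overline{\mathbb C^+}$, and $p\times m$ matrices $w_\lambda$. We look for the functions $r$ which

(i) satisfy $r(\lambda)=w_\lambda$ for all $\lambda\in\Lambda$,

(ii) are analytic and strictly contractive in $\mathbb C^+$, and

(iii) are reflection coefficients of lines of length $L$.

Condition (iii) means that $r$ equals $r_q(z):=b(0,z)a(0,z)^{-1}$ for some $p\times m$ potential $q\in L^2(0,L)$, where

$$-\partial_x a=q^*b,\qquad -\partial_x b=izb+qa,\qquad a(L,z)=I,\quad b(L,z)=0. \tag{1.1}$$

Up to an exponential factor, this is the self-adjoint Dirac system, and $q\mapsto r_q$ is the defocusing nonlinear Fourier transform.

Conditions (i) and (ii) require that, for some $\kappa<1$,

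$$\|w_\lambda\|_{\rm op}\le\kappa\quad(\lambda\in\Lambda\cap\mathbb R),\qquad \left[\,i\,\frac{\kappa^2I-w_\lambda w_\nu^*}{\lambda-\bar\nu}\right]_{\lambda,\nu\in\Lambda\setminus\mathbb R}\ge0, \tag{1.2}$$

the second inequality holding for every finite section. For small $q$, on the other hand, $r_q$ is close to $\int_0^Lq(x)e^{izx}dx$. The linearized problem is therefore the sampling problem for band-limited functions, whose theory is highly developed [2, 12, 14, 16, 17]. We ask how much of that theory survives for large $q$, when multiple reflections dominate.

The question comes from the work of Byrnes, Georgiou and Lindquist [4]. Building on the existence theorem of [9], they used a generalized entropy to show that $n+1$ interpolation conditions with positive definite Pick matrix determine exactly one interpolant of degree at most $n$ with prescribed spectral zeros. Thus a nonlinear class of passive systems interpolates as if it were a linear space of the same dimension. The result was extended to matrix data in [3], and to boundary nodes, for scalar rational functions, in [1].

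The closest infinite-dimensional result is that of Byrnes, Georgiou, Lindquist and Megretski [5]. There the nodes are described by an inner function $B$, and each outer $\sigma\in H^2\ominus BH^2$ selects a unique interpolant $b/a$ with $a,b$ in that space and $|a|^2-|b|^2=|\sigma|^2$. For interior nodes at critical density this is related to our problem. However, the class in [5] is built from the nodes. Real nodes, redundant or deficient node sets, and the correspondence between $L^2$ potentials and $\ell^2$ data are outside its scope.

In inverse spectral theory, Horváth [11] characterized by completeness of exponentials the sets of real Weyl function values that determine a Schrödinger operator on an interval; see also [15]. The usual argument for uniqueness counts the zeros of a Wronskian. In our problem the scalar Wronskian $b_1a_2-b_2a_1$ has spectrum in $[0,2L]$, so that argument needs twice the Nyquist rate. It is also known that the numerator $b(0,\cdot)$ is band-limited and parameterizes the potentials [13, 21], and linear sampling series have been used in numerical inverse scattering [19]. But the samples of $r$ do not directly give those of $b$, since the phase of $a$ at one node depends on $b$ on the whole axis.

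We shall show that nothing is lost to the nonlinearity. Uniqueness, stability, solvability and well-posedness each hold for the nonlinear problem if and only if they hold for the linear one. For the last three we assume that linear sampling is bounded. The equivalences are exact, including at the critical density.

The reason is a factorization: the difference of two reflection coefficients is a band-limited function multiplied by an invertible analytic factor. Its proof combines the convexity of the entropy in [4, 5] with the classical Wiener–Hopf factorization of accretive symbols [6]. The idea of viewing such a difference as a solution of a linear problem with measurable coefficients is borrowed from the similarity principle for generalized analytic functions [20].

Section 2 gives examples, and Section 3 sets notation. The main results are stated in Section 4 and proved in Section 5. Section 6 treats reconstruction. The preliminary results are proved in the appendix.

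## 2. Motivating examples

**Example 1: Reflectometry.** A lossless transmission line, acoustic tube or layered medium with impedance profile $Z(x)$ is described by (1.1) with $q=Z'/(2Z)$. Here $x$ is round-trip travel time and $z$ is frequency. Matrix potentials describe coupled modes with a common speed. An instrument measures $r_q$ at a discrete set of frequencies. One wants to know which sets determine the profile, and whether they do so stably.

**Example 2: Maximal power transfer.** Let a scalar line join a matched generator at $x=L$ to a load with reflection coefficient $\gamma$ at $x=0$. The power gain at a real frequency is

$$1-\left|\frac{r_q-\bar\gamma}{1-r_q\gamma}\right|^2 .$$

Full transfer at the frequencies $\lambda\in\Lambda$ is thus problem (i)–(iii) with $w_\lambda=\overline{\gamma(\lambda)}$. One wants to know how densely such frequencies can be prescribed for a line of given length.

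**Example 3: Lumped networks.** Consider the scalar, strictly proper, contractive functions $r=\beta/\alpha$, with $\alpha$ a stable monic polynomial of degree $n$, such that on the real axis

$$|\alpha(\omega)|^2-|\beta(\omega)|^2=\prod_{j=1}^n|\omega-\zeta_j|^2 .$$

The points $\zeta_j\in\mathbb C^+$ are the prescribed spectral zeros. This is the class of [4] in scattering form, with the normalizing node moved to the boundary point $\infty$. The Blaschke product with zeros $\zeta_j$ plays the same role for this class as the delay $e^{iLz}$ does for lines. We treat both at once.

## 3. Preliminaries and notation

Let $E=\mathbb C^{p\times m}$, with inner product $\langle u,v\rangle=\operatorname{tr}v^*u$ and norm $|u|$. A matrix function belongs to a function space if its entries do. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\|\cdot\|_\infty$ for the essential supremum of the operator norm. The Hardy spaces of the upper and lower half-planes are $H^2$ and $H^2_-$, with orthogonal projections $P_+$ and $P_-$. For standard facts about them we refer to [8].

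*Throughout, $\Theta$ is a scalar inner function in $\mathbb C^+$ which extends to a bounded analytic function in $\operatorname{Im}z>-2\eta$ for some $\eta>0$.* Examples are delays, finite Blaschke products, and their products. Put

$$\mathcal H(\Theta)=H^2\cap\Theta H^2_-,$$

and let $\mathcal K$ be the space of $E$-valued functions in $\mathcal H(\Theta)$. For $\Theta=e^{iLz}$, the space $\mathcal H(\Theta)$ consists of the Fourier transforms of functions in $L^2(0,L)$.

If $f\in\mathcal H(\Theta)$, then $\tilde f=\Theta\bar f\in H^2$, and $\Theta(z)\overline{\tilde f(\bar z)}$ continues $f$ across the real axis. Hence $f$ and $f'$ belong to the Hardy space of $\operatorname{Im}z>-\eta$, with norms at most $C\|f\|$. In particular,

$$|f(z)|+|f'(z)|\le C\|f\|,\qquad z\in\overline{\mathbb C^+}. \tag{3.1}$$

Moreover, $f(z)\to0$ as $z\to\infty$ in $\overline{\mathbb C^+}$, and weak convergence in $\mathcal H(\Theta)$ implies bounded, locally uniform convergence on $\overline{\mathbb C^+}$.

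We call $\Lambda\subset\overline{\mathbb C^+}$ *regular* if

$$\sum_{\lambda\in\Lambda\cap Q}(1+\operatorname{Im}\lambda)\le C\ell$$

for every square $Q=[\omega,\omega+\ell]\times[0,\ell]$ with $\ell\ge1$. For real nodes this says that the number of nodes in a unit interval is bounded. Let $\ell^2_\Lambda$ be the space of matrix sequences with norm

$$\|w\|_\Lambda^2=\sum_{\lambda\in\Lambda}(1+\operatorname{Im}\lambda)|w_\lambda|^2 ,$$

and let $\mathcal W_\Lambda$ be the set of $E$-valued $w\in\ell^2_\Lambda$ which satisfy (1.2) for some $\kappa<1$. For regular $\Lambda$, Carleson's embedding theorem in $\operatorname{Im}z>-\eta$ gives

$$\|f(\cdot+iy)\|_\Lambda+\|f'(\cdot+iy)\|_\Lambda\le C\|f\|,\qquad f\in\mathcal H(\Theta),\ y\ge0. \tag{3.2}$$

When $\Theta=e^{iLz}$, testing on reproducing kernels shows that regularity is also necessary for $\|f\|_\Lambda\le C\|f\|$.

The following three results are proved in Appendix A. The first is a form of a classical theorem; see [6].

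**Lemma 3.1.** *Let $\chi$ be a bounded square matrix function on $\mathbb R$ with $\chi+\chi^*\ge2\varepsilon I$ and $\chi-I\in L^2$, where $\varepsilon>0$. There are unique $X\in I+H^2$ and $Y\in I+H^2_-$ such that*

$$X\chi=Y .$$

*Their inverses lie in $I+H^2$ and $I+H^2_-$, respectively, and*

$$\|X^{\pm1}-I\|+\|Y^{\pm1}-I\|\le C\|\chi-I\| .$$

*For two such symbols,*

$$\|X_1-X_2\|+\|Y_1-Y_2\|\le C\|X_2(\chi_1-\chi_2)\|. \tag{3.3}$$

*The constants depend only on $\varepsilon$ and a bound for the sup norms of the symbols.*

**Lemma 3.2.** *For each $b\in\mathcal K$ there is a unique $a$ with $a^{\pm1}\in I+H^2$ and $a^*a=I+b^*b$ on $\mathbb R$. Put $r=ba^{-1}$. Then:*

(a) *$a-I$ lies in $\mathcal H(\Theta)$, depends real-analytically on $b$, and satisfies $\|a-I\|\le\|b\|$.*

(b) *$a^{-1}$ and $r$ are analytic on $\overline{\mathbb C^+}$, with $\|a^{-1}\|_\infty\le1$. If $\|b\|\le M$, then $\|r\|_\infty\le\kappa_M<1$.*

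(c) *If $\|b_1\|,\|b_2\|\le M$, then $\|a_1-a_2\|\le C_M\|b_1-b_2\|$ and $\|b_1-b_2\|\le C_M\|r_1-r_2\|$.*

The functions $r=ba^{-1}$, $b\in\mathcal K$, form our class of interpolants. For scalar functions and a finite Blaschke product it is the class of Example 3. For a delay it is the class (iii), by the next proposition. For scalar potentials the bijection asserted there is known; see [7, 13].

**Proposition 3.3.** *Let $\Theta=e^{iLz}$. The map $q\mapsto b(0,\cdot)$ defined by (1.1) is a real-analytic diffeomorphism of $L^2((0,L);E)$ onto $\mathcal K$. It and its inverse are Lipschitz on bounded sets. The function $r$ of Lemma 3.2 is $r_q$, and*

$$2\pi\int_0^L|q|^2dx=\|b\|^2-\|a-I\|^2. \tag{3.4}$$

## 4. A sampling theorem for Nevanlinna–Pick interpolation

We begin with the factorization. Here $E$ is regarded as a vector space of dimension $pm$, on which square matrices of that size act.

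**Theorem 4.1.** *Let $b_1,b_2\in\mathcal K$ have norms at most $M$. There are $g\in\mathcal K$ and a matrix function $X$ acting on $E$, with $X^{\pm1}\in I+H^2$, such that*

$$r_1-r_2=X^{-1}g. \tag{4.1}$$

*The functions $r_1-r_2$ and $g$ vanish at the same points of $\overline{\mathbb C^+}$. Moreover,*

$$\|X^{\pm1}-I\|\le C,\qquad C^{-1}\|b_1-b_2\|\le\|g\|\le C\|b_1-b_2\|,$$

*where $C$ depends only on $M$, $\Theta$, $p$ and $m$.*

Define the linear and nonlinear sampling maps on $\mathcal K$ by

$$Rb=(b(\lambda))_{\lambda\in\Lambda},\qquad F(b)=(r(\lambda))_{\lambda\in\Lambda}.$$

Since $|r(\lambda)|\le|b(\lambda)|$, both take values in $\ell^2_\Lambda$ when $\Lambda$ is regular. Our main result is the following.

**Theorem 4.2.** *Let $\Lambda\subset\overline{\mathbb C^+}$, and assume in (b)–(d) that $\Lambda$ is regular.*

(a) **Uniqueness.** *$F$ is injective if and only if $R$ is injective.*

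(b) **Stability.** *$R$ is bounded below if and only if for every $M$ there is a $C$ such that*

$$\|b_1-b_2\|\le C\|F(b_1)-F(b_2)\|_\Lambda\qquad\text{whenever }\|b_1\|,\|b_2\|\le M .$$

(c) **Solvability.** *$R$ maps onto $\ell^2_\Lambda$ if and only if the range of $F$ contains a neighborhood of zero. In that case the range of $F$ is exactly $\mathcal W_\Lambda$.*

(d) **Well-posedness.** *$R$ is invertible if and only if $F$ is a bijection onto an open subset of $\ell^2_\Lambda$. In that case $F$ is a real-analytic diffeomorphism onto the open convex set $\mathcal W_\Lambda$.*

Now take $\Theta=e^{iLz}$. The squared norm of $e^{i\lambda x}$ in $L^2(0,L)$ is comparable to $(1+\operatorname{Im}\lambda)^{-1}$. Proposition 3.3 therefore gives the following.

**Corollary 4.3.** *Let $\mathcal E_\Lambda$ be the system of normalized exponentials $e^{i\lambda x}$, $\lambda\in\Lambda\subset\overline{\mathbb C^+}$, in $L^2(0,L)$. The map $q\mapsto(r_q(\lambda))_{\lambda\in\Lambda}$ is injective on $L^2((0,L);E)$ if and only if $\mathcal E_\Lambda$ is complete. If $\Lambda$ is regular, this map*

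- *has a Lipschitz inverse when restricted to any bounded set if and only if $\mathcal E_\Lambda$ is a frame;*
- *attains all small data if and only if $\mathcal E_\Lambda$ is a Riesz sequence, and then has range $\mathcal W_\Lambda$;*
- *is a real-analytic diffeomorphism onto an open set, necessarily $\mathcal W_\Lambda$, if and only if $\mathcal E_\Lambda$ is a Riesz basis.*

The linear criteria thus apply unchanged. For real nodes, the critical length for uniqueness is given by the Beurling–Malliavin density [2]. For separated real nodes, stability holds if the lower uniform density exceeds $L/2\pi$ and fails if it is smaller. All data in $\mathcal W_\Lambda$ are attained if the upper uniform density is below $L/2\pi$, and some are not attained if it is above [14, 17]. Frames and Riesz bases at the critical density are described in [16] and [12]. The basic case deserves its own statement.

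**Corollary 4.4 (Nonlinear Sampling Theorem).** *Let $w_k\in E$, $k\in\mathbb Z$, satisfy $\|w_k\|_{\rm op}<1$ and $\sum|w_k|^2<\infty$. There is exactly one $q\in L^2((0,L);E)$ such that*

$$r_q(2\pi k/L)=w_k\qquad\text{for all }k\in\mathbb Z .$$

*It depends real-analytically on $w$ and satisfies*

$$\int_0^L|q|^2dx\le\frac1L\sum_k\operatorname{tr}\,w_k(I-w_k^*w_k)^{-1}w_k^* .$$

*If $w_{-k}=\bar w_k$ for all $k$, then $q$ is real.*

*Proof.* The exponentials form an orthogonal basis, so Corollary 4.3 applies. On the real axis $bb^*=r(I-r^*r)^{-1}r^*$. The inequality follows from this, (3.4) and Parseval's identity. The last assertion follows from uniqueness and $r_{\bar q}(z)=\overline{r_q(-\bar z)}$. $\square$

## 5. The factorization and the interpolation problem

For $s\in E$ with $\|s\|_{\rm op}<1$, put

$$\varphi(s)=-\log\det(I-s^*s)=\sum_{k\ge1}\frac1k\operatorname{tr}(s^*s)^k,\qquad G(s)=s(I-s^*s)^{-1}.$$

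Then $d\varphi=2\operatorname{Re}\langle ds,G(s)\rangle$. Each term of the series is a multiple of a power of a Schatten norm, hence convex, and the first is $|s|^2$. Therefore

$$D(s_1,s_2):=\varphi(s_1)-\varphi(s_2)-2\operatorname{Re}\langle s_1-s_2,G(s_2)\rangle\ge|s_1-s_2|^2, \tag{5.1}$$

and

$$\operatorname{Re}\langle s_1-s_2,G(s_1)-G(s_2)\rangle=\tfrac12\big(D(s_1,s_2)+D(s_2,s_1)\big)\ge|s_1-s_2|^2. \tag{5.2}$$

If $\|s_j\|_{\rm op}\le\kappa<1$, the power series of $G$ also gives

$$|G(s_1)-G(s_2)-(s_1-s_2)|\le C_\kappa(|s_1|+|s_2|)\,|s_1-s_2|. \tag{5.3}$$

For $r=ba^{-1}$ as in Lemma 3.2 we have $(I-r^*r)^{-1}=aa^*$ on $\mathbb R$. Consequently

$$G(r)=ba^*\in\Theta H^2_-. \tag{5.4}$$

So the length constraint imposes a linear condition on the gradient of the entropy. We exploit it through the following lemma.

**Lemma 5.1.** *Let $\chi,X,Y$ be as in Lemma 3.1, acting on $E$. Suppose that $u\in\Theta H^2_-$ is bounded and that $\delta:=\chi u\in H^2$. Then $g:=X\delta=Yu$ belongs to $\mathcal K$. If $\lambda\in\overline{\mathbb C^+}$ and $\delta(\lambda+iy)=O(y)$ as $y\downarrow0$, then $g(\lambda)=0$.*

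*Proof.* Since $\delta\in H^2\cap L^\infty$, we have $X\delta\in H^2$. Since $\bar\Theta u\in H^2_-\cap L^\infty$, we have $Yu\in\Theta H^2_-$. Thus $g\in\mathcal K$. The pointwise estimate for $H^2$ functions gives

$$\|X(\lambda+iy)^{\pm1}\|_{\rm op}\le1+\|X^{\pm1}-I\|\,y^{-1/2},\qquad\lambda\in\overline{\mathbb C^+},\ y>0. \tag{5.5}$$

Hence $g(\lambda+iy)=O(y^{1/2})$, and $g(\lambda)=0$ by continuity. $\square$

*Proof of Theorem 4.1.* Put $\delta=r_1-r_2$ and $u=G(r_1)-G(r_2)$. At real points where $\delta\ne0$, regard

$$e=\delta/|\delta|,\qquad v=(u-\delta)/|\delta|$$

as column vectors, and define

$$\chi_0=I+ve^*-ev^*+(v^*e)\,ee^* .$$

Elsewhere put $\chi_0=I$. Then $\chi_0\delta=u$. The Hermitian part of $\chi_0$ is $I+\operatorname{Re}(v^*e)ee^*$, which is at least $I$ by (5.2). By (5.3),

$$|\chi_0-I|\le3|v|\le C(|r_1|+|r_2|).$$

It follows that $\chi=\chi_0^{-1}$ satisfies the hypotheses of Lemma 3.1, with bounds controlled by $M$. In view of (5.4), Lemma 5.1 gives (4.1).

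Since $\delta$ is analytic on $\overline{\mathbb C^+}$, the same lemma shows that each zero of $\delta$ is a zero of $g$. The converse follows in the same way from (5.5) for $X^{-1}$.

For the norms, write

$$\delta=\big(b_1-b_2-r_2(a_1-a_2)\big)a_1^{-1}. \tag{5.6}$$

By (3.1) and Lemma 3.2, $\|\delta\|+\|\delta\|_\infty\le C\|b_1-b_2\|$. Hence

$$\|g\|\le\|\delta\|+C\|X-I\|\,\|\delta\|_\infty\le C\|b_1-b_2\|.$$

Likewise, by (3.1),

$$\|\delta\|\le\|g\|+C\|X^{-1}-I\|\,\|g\|_\infty\le C\|g\| .$$

Lemma 3.2(c) completes the proof. $\square$

*Proof of Theorem 4.2(a).* Let $R$ be injective and $F(b_1)=F(b_2)$. The function $g$ of Theorem 4.1 vanishes on $\Lambda$. So $g=0$ and $b_1=b_2$. Conversely, $Rb=0$ implies $F(b)=0=F(0)$. $\square$

*Proof of Theorem 4.2(b).* The stated inequality with $b_2=0$ shows that $R$ is bounded below, because $\|F(b)\|_\Lambda\le\|Rb\|_\Lambda$.

Conversely, let $R$ be bounded below, and keep the notation above. The functions $r_2$ and $a_1^{-1}$ and their derivatives are bounded on $\overline{\mathbb C^+}$ in terms of $M$. Differentiating (5.6) and using (3.2), we get $\|\delta'(\cdot+iy)\|_\Lambda\le C\|b_1-b_2\|$ for $y\ge0$. The same bound holds for $g'$. Integration in $y$ yields

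$$\|\delta(\cdot+iy)-\delta\|_\Lambda+\|g(\cdot+iy)-g\|_\Lambda\le Cy\|b_1-b_2\|.$$

Together with (5.5), this gives, for $0<y\le1$,

$$\begin{aligned}\|b_1-b_2\|\le C\|g\|_\Lambda&\le Cy^{-1/2}\|\delta(\cdot+iy)\|_\Lambda+Cy\|b_1-b_2\|\\&\le Cy^{-1/2}\|\delta\|_\Lambda+Cy^{1/2}\|b_1-b_2\|.\end{aligned}$$

For a sufficiently small fixed $y$, the last term is absorbed on the left. $\square$

We turn to existence. Products of sequences are taken termwise, and $R$ denotes restriction to $\Lambda$ for matrix functions of any size. The equation to be solved is $Rb=w\,Ra$. If $R$ has a kernel, we must add equations that keep the solutions bounded. Lemma 5.1 suggests which ones to add.

**Proposition 5.2.** *If $\Lambda$ is regular and $R$ is onto, then $F(\mathcal K)=\mathcal W_\Lambda$, and this set is open and convex.*

*Proof.* By the Nevanlinna–Pick theorem and normal families, the matrix inequality in (1.2) holds exactly when some analytic $s_0$ with $\|s_0\|_\infty\le\kappa$ interpolates $w$ at the nonreal nodes. Hence $\mathcal W_\Lambda$ is convex and contains $F(\mathcal K)$.

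Let $R^+$ be the bounded right inverse of $R$ with range $\mathcal K\ominus\ker R$. Adding $R^+v$ to $s_0$, for small $v$, shows by (3.1) that $\mathcal W_\Lambda$ is open. It remains to solve $F(b)=w$ for a given $w\in\mathcal W_\Lambda$.

*Step 1: a decaying interpolant.* With $s_0$ as above and $s_1=R^+w$, put

$$s(z)=\frac{iT\,s_0(z)+z\,s_1(z)}{z+iT}.$$

Since $s_1$ vanishes at infinity, $\|s\|_\infty<1$ for large $T$. Fix such a $T$. Then $s\in H^2$, $s$ interpolates $w$ at the nonreal nodes, and $s$ tends essentially uniformly to zero at $\pm\infty$.

*Step 2: a compact homotopy.* For $t\in[0,1]$ and $b\in\mathcal K$, define at almost every real point the operator

$$\xi v=t\,\frac{\langle v,b\rangle}{|a|^2}\,sa,\qquad v\in E. \tag{5.7}$$

Since $|a|^2=m+|b|^2$, this operator has rank at most one and norm at most $\|s\|_{\rm op}$. Lemma 3.1 applies to $\chi=I-\xi$, with bounds independent of $t$ and $b$. Let $X,Y$ be the factors. Let $P$ be the orthogonal projection of $L^2(\mathbb R;E)$ onto $\ker R$, and put

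$$\mathcal T(t,b)=tR^+(w\,Ra)-P\big((Y-I)b\big).$$

Then $\mathcal T(0,\cdot)=0$, and a fixed point of $\mathcal T(1,\cdot)$ satisfies $Rb=w\,Ra$.

We shall use two facts. First, multiplication by $w$ is compact on $\ell^2_\Lambda$. Second, if $\xi_k\to\xi$ almost everywhere under the bound just given, then $\|Y_k-Y\|\to0$, by (3.3) and dominated convergence.

Given a bounded sequence $(t_k,b_k)$, pass to a subsequence along which $t_k$ converges and $b_k$ and $a_k-I$ converge weakly. They then converge pointwise and boundedly, and so does $\xi_k$. By the two facts and dominated convergence, $\mathcal T(t_k,b_k)$ converges in norm. If $(t_k,b_k)\to(t,b)$ in norm, the limit is $\mathcal T(t,b)$, by Lemma 3.2(c). Thus $\mathcal T$ is compact and continuous.

By the Leray–Schauder theorem [10, Theorem 11.6], such a homotopy has a fixed point at $t=1$ provided that the solutions of $b=\mathcal T(t,b)$, $0\le t\le1$, form a bounded set.

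*Step 3: an unbounded sequence of solutions has a nonzero normalized limit.* Suppose that $b_k=\mathcal T(t_k,b_k)$ and $N_k=\|b_k\|\to\infty$. By Lemma 3.2(a), we may assume that $t_k\to t$ and that, weakly,

$$\beta_k:=b_k/N_k\to\beta,\qquad(a_k-I)/N_k\to\alpha .$$

Then $|\alpha|=|\beta|$ at every real point, and

$$\beta_k+P\big((Y_k-I)\beta_k\big)\to tR^+(w\,R\alpha)\quad\text{in norm}. \tag{5.8}$$

We claim that the $L^2$ norm of $Y_k-I$ on $\{|\omega|>A\}$ tends to zero as $A\to\infty$, uniformly in $k$. The functions $X_k\xi_k=\xi_k+(X_k-I)\xi_k$ are bounded in $L^2$ and have this property, by Step 1. Also $Y_k-I=-P_-(X_k\xi_k)$. For $f$ supported in $[-A_0,A_0]$, the Cauchy integral gives

$$|P_-f(\omega)|\le\frac{\sqrt{A_0}\,\|f\|}{|\omega|-A_0},\qquad|\omega|>A_0 .$$

Splitting $X_k\xi_k$ at $|\omega|=A_0$, for large $A_0$, proves the claim.

If $\beta=0$, then $\alpha=0$, and $\beta_k\to0$ boundedly and locally uniformly. The claim then gives $\|(Y_k-I)\beta_k\|\to0$, so (5.8) contradicts $\|\beta_k\|=1$. Hence $\beta\ne0$, and $\beta$ is nonzero almost everywhere.

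*Step 4: such a limit cannot exist.* Now $\xi_k\to\xi$ almost everywhere, where $\xi$ is given by (5.7) with $\alpha,\beta$ in place of $a,b$. Let $X,Y$ be the factors of $I-\xi$. Passing to the limit in (5.8), and applying $R$ and $P$, we obtain

$$R\beta=t\,w\,R\alpha,\qquad P(Y\beta)=0. \tag{5.9}$$

Because $|\alpha|=|\beta|$,

$$\delta:=(I-\xi)\beta=\beta-ts\alpha\in H^2 .$$

This function vanishes at the nonreal nodes, by (5.9). At a real node,

$$|\alpha(\lambda)|=|\beta(\lambda)|\le\|w_\lambda\|_{\rm op}|\alpha(\lambda)|,$$

so $\alpha$ and $\beta$ both vanish there. In either case $\delta(\lambda+iy)=O(y)$.

Lemma 5.1 now shows that $Y\beta\in\ker R$. By (5.9), $Y\beta=0$. Thus $\beta=0$, contradicting Step 3. The solutions are therefore bounded, and the required fixed point exists. $\square$

*Proof of Theorem 4.2(c).* One direction is Proposition 5.2. For the other, suppose that $F(\mathcal K)$ contains a neighborhood of zero.

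Write $f[\lambda]=(1+\operatorname{Im}\lambda)^{1/2}f(\lambda)$, and let $k_\lambda$ represent this functional on the scalar space $\mathcal H(\Theta)$. Let $d_\lambda$ be the distance from $k_\lambda$ to the span of the other $k_\nu$. The sequences $Rb$ and $F(b)$ always have the same support. Data supported at one node therefore show that $d_\lambda>0$. So there are scalar functions $f_\lambda\in\mathcal H(\Theta)$ of norm $1/d_\lambda$, with $f_\lambda[\lambda]=1$, which vanish at all other nodes.

We claim that $\inf d_\lambda>0$. If not, we can choose inductively distinct nodes $\lambda_j$ and finite sets $\Lambda_j\subset\Lambda\setminus\{\lambda_j\}$ such that $\lambda_j\notin\Lambda_i$ for $i<j$ and

$$\operatorname{dist}\big(k_{\lambda_j},\operatorname{span}\{k_\nu:\nu\in\Lambda_j\}\big)\le4^{-j}\Big(1+\sum_{i<j}\|f_{\lambda_i}\|\Big)^{-1}.$$

For small $\varepsilon>0$ there is a $b$ such that $F(b)$ is supported on $\{\lambda_j\}$ and $|r[\lambda_j]|=\varepsilon2^{-j}$. The function $b-\sum_{i<j}b[\lambda_i]f_{\lambda_i}$ vanishes on $\Lambda_j$ and agrees with $b$ at $\lambda_j$. Hence

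$$\varepsilon2^{-j}\le|b[\lambda_j]|\le4^{-j}\big(\|b\|+\|Rb\|_\Lambda\big),$$

which is false for large $j$. This proves the claim.

The $f_\lambda$ are thus bounded in norm. So the range of $R$ contains every $v$ with $\sum(1+\operatorname{Im}\lambda)^{1/2}|v_\lambda|<\infty$. If $w=F(b)$, then $Rb-w=w\,R(a-I)$ is such a sequence, by the Cauchy–Schwarz inequality. The range of $R$ therefore contains $F(\mathcal K)$, and hence all of $\ell^2_\Lambda$. $\square$

*Proof of Theorem 4.2(d).* The equivalence follows from (a), (c), Proposition 5.2 and $F(0)=0$.

Let $R$ be invertible. The map $F(b)=Rb\,(Ra)^{-1}$ is real-analytic by Lemma 3.2, the inverse being taken among bounded sequences. If $\dot a$ is the derivative of $a$ in the direction $\dot b$, then

$$F'(b)\dot b=\big(R\dot b-F(b)\,R\dot a\big)(Ra)^{-1}.$$

Multiplication by $F(b)$ is compact, so the real-linear operator $F'(b)$ is Fredholm of index zero. It is injective by (b), and hence invertible. The analytic inverse function theorem completes the proof. $\square$

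## 6. Reconstruction by convex optimization

Suppose that $\Lambda$ is regular, $R$ is invertible and $w\in\mathcal W_\Lambda$. Since $F'$ is invertible everywhere, the misfit $\|F(b)-w\|_\Lambda^2$ has exactly one critical point, namely the interpolant. It is reached at $t=1$ by the solution of

$$\dot b=F'(b)^{-1}w,\qquad b(0)=0.$$

For the Nyquist grid there is also a convex criterion of the kind introduced in [4]. Let $\Theta=e^{iLz}$ and $\lambda_k=2\pi k/L$, and let $w$ be as in Corollary 4.4. Let $\mu\in\mathcal K$ be the classical cardinal series with

$$\mu(\lambda_k)=G(w_k).$$

The singular value decomposition shows that $G$ maps the strict contractions bijectively onto $E$. Put $\rho=G^{-1}(\mu)$ on $\mathbb R$, and define the relative entropy

$$\mathbb I(s)=\int_{\mathbb R}\frac{D(s(\omega),\rho(\omega))}{4\sin^2(L\omega/2)}\,d\omega\in[0,\infty].$$

This is a convex functional on the set of $s\in H^2$ with $\|s(\omega)\|_{\rm op}<1$ almost everywhere. No interpolation constraints are imposed. The poles of the weight take their place.

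**Theorem 6.1.** *The reflection coefficient $r$ of Corollary 4.4 is the unique minimizer of $\mathbb I$. More precisely, $\mathbb I(r)<\infty$ and*

$$\mathbb I(s)\ge\mathbb I(r)+\tfrac14\|s-r\|^2 .$$

*Proof.* The weight is $|1-\Theta|^{-2}$. Put $u=G(r)-\mu=ba^*-\mu$. Then $u,u'\in L^2$ and $u(\lambda_k)=0$. Hardy's inequality on each half of each interval $[\lambda_k,\lambda_{k+1}]$ gives $u/(1-\Theta)\in L^2$. By (5.2), $|r-\rho|\le|u|$ and $D(r,\rho)\le2|u|^2$. Hence $\mathbb I(r)<\infty$.

Suppose that $\mathbb I(s)<\infty$. By (5.1), $(s-r)/(1-\Theta)\in L^2$. Both $s-r$ and $\Theta u^*$ lie in $H^2$, and $1-\Theta$ is outer. By Smirnov's theorem, their quotients by $1-\Theta$ lie in $H^2$. Therefore

$$\frac{\langle s-r,u\rangle}{|1-\Theta|^2}=-\operatorname{tr}\left(\frac{\Theta u^*}{1-\Theta}\,\frac{s-r}{1-\Theta}\right)$$

belongs to $H^1$ and has integral zero. Now integrate the identity

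$$D(s,\rho)=D(r,\rho)+D(s,r)+2\operatorname{Re}\langle s-r,u\rangle$$

against the weight, and use (5.1) and $|1-\Theta|\le2$. $\square$

## 7. Conclusions

The spectral zero assignability of [4] reflects a principle that does not depend on counting degrees. For the classes considered here, differences of interpolants are, up to an invertible analytic factor, elements of one linear space. The node sets of uniqueness, stability and solvability are those of that space. Where the linear problem is always solvable, passivity restricts the data only through Pick's condition.

The proofs use a scalar $\Theta$ and, for lines, a matched far end. The stability constants depend on a bound for the potential. The convex criterion of Section 6 has been established only for the uniform real grid.

## Appendix A. Proofs of deferred propositions and lemmas

*Proof of Lemma 3.1.* The operator $T_\chi f=P_+(f\chi)$ on matrix-valued $H^2$ satisfies $\operatorname{Re}\langle T_\chi f,f\rangle\ge\varepsilon\|f\|^2$. It is therefore invertible. The condition $X\chi\in I+H^2_-$ is equivalent to

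$$T_\chi(X-I)=-P_+(\chi-I). \tag{A.1}$$

This gives existence, uniqueness and the bounds for $X$ and $Y$.

The operator $f\mapsto P_-(\chi f)$ on $H^2_-$ gives in the same way $\tilde Y\in I+H^2_-$ and $\tilde X\in I+H^2$ with $\chi\tilde Y=\tilde X$. Then $X\tilde X-I=Y\tilde Y-I$. The Fourier transform of this element of $L^1+L^2$ vanishes almost everywhere on both half-lines. Hence $\tilde X=X^{-1}$ and $\tilde Y=Y^{-1}$.

Finally,

$$(X_1-X_2)\chi_1+X_2(\chi_1-\chi_2)=Y_1-Y_2\in H^2_- .$$

Applying $P_+$ bounds $X_1-X_2$, and (3.3) follows. $\square$

*Proof of Lemma 3.2.* Apply Lemma 3.1 to $\chi=(I+b^*b)^{-1}$, using (3.1). Taking adjoints gives $(Y^*)^{-1}\chi=(X^*)^{-1}$, so $(Y^*)^{-1}=X$ by uniqueness. Thus $a=X$ satisfies $a^*a=I+b^*b$. Any other such factor has $a\chi=(a^*)^{-1}\in I+H^2_-$, and so equals $X$. Analytic dependence follows from (A.1).

Put $c=a^{-1}$. On $\mathbb R$ we have $cc^*\le I$ and $r^*r=I-c^*c$. Since $\|a\|_\infty^2=1+\|b\|_\infty^2$, this gives the bounds in (b). Moreover,

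$$(a^*-I)-(c-I)=b^*r .$$

Hence $a^*-I=P_-(b^*r)$ has norm at most $\|b\|$. Also $\Theta(a^*-I)=\Theta(c-I)+(\Theta b^*)r\in H^2$, which completes (a). In particular $a$ is analytic on $\overline{\mathbb C^+}$. It is invertible there because $c$ is bounded in $\mathbb C^+$, which completes (b).

The first bound in (c) follows from (3.3). For the second, the identities $(I-r_j^*r_j)a_j=c_j^*$ give

$$(I-r_1^*r_1)(a_1-a_2)-(r_1^*r_1-r_2^*r_2)a_2\in H^2_- .$$

Pairing with $a_1-a_2$ yields $\|a_1-a_2\|\le C\|r_1-r_2\|$. Now use $b_j=r_ja_j$. $\square$

*Proof of Proposition 3.3.* Write $b_x=b(x,\cdot)$ and $\alpha_x=a(x,\cdot)-I$. Then (1.1) becomes

$$b_x=\int_x^Le^{iz(t-x)}q(t)\,dt+\int_x^Le^{iz(t-x)}q(t)\alpha_t\,dt,\qquad\alpha_x=\int_x^Lq(t)^*b_t\,dt. \tag{A.2}$$

This is a Volterra system in $C([0,L];H^2)$. Its Neumann series shows that the solution is real-analytic in $q$ and Lipschitz on bounded sets. It also shows that $b_x$ and $\alpha_x$ have spectrum in $[0,L-x]$.

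From (1.1),

$$a^*a-b^*b=I+2\operatorname{Im}z\int_x^Lb^*b\,dt .$$

Thus $a^{-1}$ is contractive in $\overline{\mathbb C^+}$, and $a^{-1}-I=-a^{-1}\alpha_x\in H^2$. So $a(0,\cdot)$ is the factor of Lemma 3.2.

To prove (3.4), write $e^{izx}b_x=u_x+v_x$ according to the two integrals in (A.2). In this paragraph inner products are those of $L^2(\mathbb R)$. We have $\|u_0\|^2=2\pi\int_0^L|q|^2$, and $u_0-u_t$ is orthogonal to $e^{izt}H^2$. Hence

$$\begin{aligned}2\operatorname{Re}\langle u_0,v_0\rangle+\|v_0\|^2&=2\operatorname{Re}\int_0^L\langle u_t+v_t,e^{izt}q(t)\alpha_t\rangle\,dt\\&=2\operatorname{Re}\int_0^L\langle q(t)^*b_t,\alpha_t\rangle\,dt=\|\alpha_0\|^2,\end{aligned}$$

which is (3.4).

Next we prove a lower Lipschitz bound by layer stripping; compare [18]. The contraction $r_x=b_x(I+\alpha_x)^{-1}$ satisfies $-\partial_xr=izr+q-rq^*r$. Therefore

$$e^{izx}r_x+\int_0^xe^{izt}q(t)\,dt=r_0+\int_0^xe^{izt}r_tq(t)^*r_t\,dt .$$

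Subtract these identities for two potentials in a bounded set. Let $h$ be the difference of the potentials, $\delta_x$ the difference of the functions $r_x$, and $J(x)=\int_0^x|h|^2$. The two terms on the left are orthogonal, so

$$\|\delta_x\|^2+2\pi J(x)\le3\|\delta_0\|^2+C\int_0^x\|\delta_t\|^2dt+C\Big(\int_0^x|h|\,dt\Big)^2 .$$

Splitting the last integral at $\max(x-\varepsilon,0)$ and using that $J$ increases, we find

$$\Big(\int_0^x|h|\,dt\Big)^2\le2\varepsilon J(x)+\frac{2L}{\varepsilon}\int_0^xJ(t)\,dt .$$

For small $\varepsilon$, Gronwall's inequality gives $J(L)\le C\|\delta_0\|^2$. By (5.6) and Lemma 3.2(c), the map $q\mapsto b(0,\cdot)$ is therefore bi-Lipschitz on bounded sets.

Its derivative is consequently bounded below, uniformly on each segment $[0,q]$. At $q=0$ the derivative is the Fourier transform, which maps onto $\mathcal K$. By the method of continuity it is invertible everywhere. So the map is an injective local diffeomorphism with open range.

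By (3.4), preimages of bounded sets are bounded. The lower Lipschitz bound then shows that the range is closed, and hence equal to $\mathcal K$. It also shows that the inverse is Lipschitz on bounded sets. $\square$
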